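# The Time to Acquire a Target of Unknown Velocity under Strong Measurement Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target travels around a circle covered by $M$ sensors, at an unknown constant velocity below $V$ laps per query. A query activates a set of sensors and returns one bit, flipped with a probability that is bounded away from zero and grows with the size of the set. Let $C^*$ be the most information one query can give about a uniformly placed target, and suppose that $1/C^*$ and $V/C^*$ grow polynomially in $M$. We prove that every adaptive strategy with vanishing resolution and error probability needs $(1-o(1))\ln(V/C^*)/C^*$ queries in the worst case, and at least half as many on average. Under two regularity conditions on the noise, the worst-case bound is attained, even at resolution $O(1/M)$. For independent Gaussian sensors of fixed signal-to-noise ratio $\mu^2$ and unrestricted velocity, the optimal worst-case number of queries is $(\pi+o(1))M\ln M/\mu^2$. It is $(2+o(1))M\ln M/\mu^2$ if arbitrary linear measurements are allowed. With a known velocity, $O(M)$ queries suffice for any fixed error probability. In this model an unknown velocity therefore costs adaptive search an unbounded factor.

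## I. Introduction

Imagine a circle lined with $M$ sensors, and a point target moving along it at a constant velocity. Once per second an agent activates some of the sensors and learns, through noise, whether one of them covers the target. The readings are pooled, so a larger set gives a less reliable answer. The agent wants to find the target quickly.

This problem was introduced by Kaspi, Shayevitz and Javidi [1], [2]. Write $p[q]$ for the crossover probability when a fraction $q$ of the circle is probed, and $C^*=\max_q I(q,p[q])$. For a fixed noise function, a known velocity and a resolution $\delta\to0$, they showed that the optimal non-adaptive and adaptive search times are, respectively,

$$\frac{\ln(1/\delta)}{C^*}(1+o(1))\qquad\text{and}\qquad \frac{\ln(1/\delta)}{I(\frac12,p[0])}(1+o(1)).$$

The adaptive agent first acquires the target coarsely, and then zooms in with small, reliable queries. They also showed that having to estimate the velocity at least doubles the non-adaptive time. Zhou and Hero [3] refined the non-adaptive analysis of moving targets.

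With a fixed noise function, acquisition takes a negligible share of the time. This is no longer so in the sensor model that motivates [1]. If each sensor contributes its own Gaussian noise, $C^*$ is of order $1/M$ and acquisition dominates. This regime, which is relevant to beam alignment [5], has been studied for stationary targets by Lalitha, Ronquillo and Javidi [4] and in adaptive compressed sensing [6]–[8]. There, non-adaptive search needs order $M\ln M$ measurements and adaptive search needs only order $M$.

We ask whether this gain survives when the velocity is unknown. To our knowledge, the only adaptive lower bound available was the $\Omega(M)$ inherited from the stationary case. The closest work on motion is by Castro and Tánczos [9]. They study the detection of a signal that jumps at random, from about $M$ single-sensor samples, and determine how its amplitude must scale.

We obtain three results. All assume that the crossover probability is bounded away from zero, and that $1/C^*$ and $V/C^*$ grow polynomially in $M$, where $V$ bounds the velocity.

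- For every such noise function, adaptive search with vanishing resolution and error probability needs $(1-o(1))N^*$ queries in the worst case, where
$$N^*=\frac{1}{C^*}\ln\frac{V}{C^*}.$$
It needs $(\frac12-o(1))N^*$ on average. If narrow queries are inefficient, the factor $\frac12$ can be removed. These bounds hold even if only the position is wanted.
- Under two regularity conditions, $(1+o(1))N^*$ queries determine the position and velocity to within $32/M$. All but $o(N^*)$ of these queries are non-adaptive.
- For independent Gaussian sensors we obtain the exact constant in the worst-case time, for binary answers and for arbitrary linear measurements. With binary answers, $V=1$ and a resolution near the sensor scale, adaptivity shortens this time by a factor between 2 and 3. For a known velocity the factor is at least of order $\ln M$.

The ratio $V/C^*$ is the number of laps the fastest target completes while one nat is being collected. The converse shows that until about $\ln(V/C^*)$ nats have been collected, the agent cannot predict the target's next position, and so has nowhere to zoom. Its proof combines a stopped likelihood ratio with an arithmetic fact: on the trajectories through a given point, observations at different times are almost orthogonal, because integers have few divisors.

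## II. Preliminaries

### A. Notations

Information is measured in nats. The circle is $\mathbb T=[0,1)$ with addition modulo 1, and $|x|_c$ is the distance from $x$ to the nearest integer. The norm of $L^2(\mathbb T)$ is $\|\cdot\|$. We write $I(q,p)$ for the mutual information across a BSC$(p)$ with a Bern$(q)$ input, and $\Phi$ for the standard normal distribution function.

All limits are as $M\to\infty$. A quantity is *negligible* if it is $O(M^{-A})$ for every $A$. The letter $c$ denotes positive constants that depend only on the number $p_0$ below.

### B. Setup

The *sensors* are the arcs $[i/M,(i+1)/M)$. The position at time $n$ is $w_n=w_0+nv \pmod 1$. The pair $\theta=(w_0,v)\in\mathbb T\times[0,V)$ is unknown, and $V=V_M\in(0,1]$ is known.

At time $n$ the agent picks a nonempty union of sensors $S_n$ of measure $|S_n|\le\frac12$. The observation $Y_n$ is the bit $X_n=\mathbb 1(w_n\in S_n)$, flipped independently with probability $p[|S_n|]$. The function $p:[\frac1M,\frac12]\to[p_0,\frac12)$ is non-decreasing and may depend on $M$, while $p_0>0$ is fixed. Put $u[q]=1-2p[q]$.

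A *strategy* chooses the sets causally, possibly at random, stops at a time $\tau\ge1$, and returns $\hat w,\hat v$. It is *non-adaptive* if $\tau$ is fixed and the sets do not depend on the observations. It has resolution $\delta$ and error probability $\varepsilon$ if, for every $\theta$,

$$\Pr\big(\max\{|\hat w-w_\tau|_c,|\hat v-v|_c\}\le\delta\big)\ge1-\varepsilon .$$

Its *length* is the largest value that $\tau$ can take, and its *expected time* is $\sup_\theta\mathbb E\tau$. The *minimal* length and expected time refer to strategies with $\varepsilon\to0$.

Let $C^*$ be the maximum of $I(q,p[q])$ over the possible query sizes, and let $N^*=\ln(V/C^*)/C^*$. We assume that for some fixed $\kappa>0$,

$$M^{-1/\kappa}\le C^*\le VM^{-\kappa}. \tag{1}$$

Thus $\ln(V/C^*)=\Theta(\ln M)$. The following conditions are used only where stated.

- **(C1)** Some wide query is nearly optimal: $I(q,p[q])=(1-o(1))C^*$ for some query size $q=M^{-o(1)}$.
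- **(C2)** Zooming is cheap: $\sum_{1\le j\le\log_2M} j/u[2^{-j}]^2=o(N^*)$.
- **(C3)** Narrow queries are inefficient: $\sup_{q\le q_0}I(q,p[q])=o(C^*)$ for some $q_0=M^{-o(1)}$.

Note that (C3) implies (C1). We will also need a few elementary estimates.

**Lemma 1.** *Let $W_0,W_1$ be distributions on a finite set, with all masses at least $p_0$ and total variation distance $u$. For $q\le\frac12$, let $\bar W=qW_1+(1-q)W_0$ and $\ell(i,y)=W_i(y)/\bar W(y)$. Let $I$ be the mutual information with a Bern$(q)$ input. Then*

$$2q(1-q)u^2\le I\le cqu^2,\qquad |\ell(i,y)-1|+|\ln\ell(i,y)|\le c|i-q|u,$$

*and every relative entropy between two of $W_0,W_1,\bar W$ is at most $cu^2$.*

*Proof.* We have $W_i-\bar W=(i-q)(W_1-W_0)$, $\bar W\ge p_0$ and $\ell\ge p_0$. This gives the bound on $\ell$. The other claims follow from Pinsker's inequality and from $D\le\chi^2$. ∎

## III. Non-Adaptive Strategies

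The following result provides a benchmark, and also the first phase of the optimal adaptive strategy.

**Theorem 1.** *Assume (1), and let $\delta\to0$.*

*(a) A non-adaptive strategy with resolution $\delta$ and error probability $\varepsilon$ has length at least $(1-\varepsilon-o(1))\ln(1/\delta)/C^*$, even if $v$ is known. If $v$ is unknown and $V=1$, the bound doubles.*

*(b) If (C1) holds and $M\delta\to\infty$, there is a non-adaptive strategy of length*

$$N=(1+o(1))\frac1{C^*}\ln\frac{V}{\delta^2C^*}$$

*for which $|\hat w-w_N|_c\le\delta$ and $|\hat v-v|_c\le\delta/N$ with probability $1-o(1)$, uniformly in $\theta$.*

### A. Proof of Converse

We argue as in [1]. Let the unknown parameters be uniform, and condition on the query sets. Each $w_n$ is uniform and the noise is independent over time, so $I(\theta;Y^N)\le NC^*$. A given estimate is correct on a set of prior probability at most $2\delta$. If $v$ is unknown and $V=1$, that probability is at most $4\delta^2$. Fano's inequality now gives (a).

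### B. Proof of Achievability

Random queries are used in [1]–[3] as well. Here, however, the number of hypotheses is itself polynomial in $N$, so no polynomial factor may be lost in counting them. We control the trajectories that often meet with a lemma of Vinogradov type (compare [10]).

**Lemma 2.** *Let $0<a\le\frac34$, $0<r\le a/8$ and $N\ge4/a$. Suppose $|\alpha+n\omega|_c\le r$ for more than $aN$ values $n\in\{1,\dots,N\}$. Then for some positive integer $h<4/(3a)$, the number $\omega$ is within $16r/(aN)$ of a multiple of $1/h$, and $\alpha$ is within $17r/a$ of a multiple of $1/h$.*

*Proof.* Two of these values of $n$ differ by some $h<N/(aN-1)\le4/(3a)$. Hence $\varphi=|h\omega|_c\le2r$. Suppose $\varphi>0$.

Some residue class modulo $h$ contains more than $aN/h$ of the values. Along this class, $\alpha+n\omega$ moves in one direction in steps of size $\varphi$, over a total distance of at most $N\varphi/h$. It passes through $[-r,r]$ at most $N\varphi/h+2$ times. Each passage contains at most $2r/\varphi+1\le4r/\varphi$ points. Therefore

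$$aN/h<4rN/h+8r/\varphi,$$

and so $\varphi/h\le16r/(aN)$. This also holds if $\varphi=0$, and proves the claim about $\omega$. The claim about $\alpha$ follows from any one inequality $|\alpha+n\omega|_c\le r$. ∎

**Lemma 3.** *Let $r=j/M\to0$, with integers $j\to\infty$, and let $q\le\frac12$ be a multiple of $r$. Suppose queries of size $q$ are answered through a channel as in Lemma 1, with $0<I\le V$. Put $b=\ln\frac{V}{r^2I}$. Then $N=(1+o(1))b/I$ non-adaptive queries give*

$$|\hat w-w_N|_c\le23r,\qquad|\hat v-v|_c\le22r/N$$

*with probability $1-o(1)$, uniformly in $\theta$.*

*Proof.* Let $R=\lfloor1/r\rfloor$ and $k=q/r$. Draw the queries independently as follows. Starting at a uniformly random sensor, lay out $R$ consecutive cells of $j$ sensors each. Probe $k$ of the cells, chosen uniformly. Fix a small $a>0$.

Consider one query. Let $X$ and $X'$ indicate whether it contains the true position $x$ and another point $x'$. Both are Bern$(q)$. For some $c_0$ depending only on $p_0$, the variable $\ell'=\ell(X',Y)$ satisfies:

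1. Always, $\mathbb E\ell'\le1+c_0I$, $\ \mathbb E\ln\ell'\le I$ and $\mathbb E(\ln\ell')^2\le c_0I$.
2. If $|x-x'|_c>r$, then $\mathbb E\ell'\le1$, and hence $\mathbb E\ln\ell'\le0$.
3. If $|x-x'|_c\le2ar$ and $M$ is large, then $\mathbb E\ln\ell'\ge(1-c_0a)I$.

Indeed, direct computation gives

$$\mathbb E\ell'=1+\operatorname{Cov}(X,X')\sum_y\frac{(W_1(y)-W_0(y))^2}{\bar W(y)},\qquad \mathbb E\ln\ell'=I-\mathbb E\,D(W_X\|W_{X'}).$$

Together with Lemma 1, these give property 1. In property 2 the points cannot share a cell, and $2k\le R$. Thus $\Pr(X'=1|X=1)\le\frac{k-1}{R-1}\le\frac k{R+1}\le q$, so the covariance is not positive. In property 3 the two sensors are at most $2aj+1\le3aj$ places apart. Thus $\Pr(X\ne X')\le6aq$, and Lemma 1 applies.

Assume $a<\min\{\frac12,\frac1{16c_0}\}$ and set $N=\lceil(1+6c_0a)b/I\rceil$. Note that $NI\to\infty$. Take a grid of hypotheses $\theta'$ with spacing $ar$ in position and $ar/N$ in velocity. It has $O_a(VN/r^2)=e^{b+o(b)}$ points. Say that $\theta'$ *passes* if its score $\sum_n\ln\ell(X'_n,Y_n)$ is at least $(1-2c_0a)NI$. The agent returns the final position and the velocity of any passing hypothesis.

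Some grid trajectory stays within $2ar$ of the target. By properties 1 and 3 and Chebyshev's inequality, it passes with probability $1-o(1)$.

Define the *overlap* of $\theta'$ as the fraction of times at which $|w'_n-w_n|_c\le r$. There are three cases.

- *Overlap at most $a$.* The exponential of the score has mean at most $e^{c_0aNI}$. Hence $\theta'$ passes with probability at most $e^{-(1-3c_0a)NI}$. Since $(1-3c_0a)(1+6c_0a)>1$, the union bound over the grid vanishes.
- *Overlap in $(a,\frac34]$.* By Lemma 2 there are only $O_a(1)$ such grid points. Each has mean score at most $\frac34NI$, so it passes with probability $o(1)$ by Chebyshev's inequality.
- *Overlap above $\frac34$.* Lemma 2, with $\frac34$ in place of $a$, forces $h=1$. Thus $|v'-v|_c\le22r/N$, and consequently $|w'_N-w_N|_c\le23r$.

Letting $a\to0$ sufficiently slowly completes the proof. ∎

To prove Theorem 1(b), take $q$ from (C1) and $j=\lfloor M\min\{\delta/23,\,q/\ln M\}\rfloor$. Round $q$ down to a multiple $q'$ of $r=j/M$. By monotonicity in the noise and concavity in the input,

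$$I(q',p[q'])\ge I(q',p[q])\ge(q'/q)I(q,p[q])=(1-o(1))C^*.$$

Also $\ln(1/r)=\ln(1/\delta)+o(\ln M)$. Lemma 3 now gives the claim. ∎

## IV. Adaptive Strategies

We now come to the main result.

**Theorem 2.** *Assume (1).*

*(a) Let $\theta$ be uniform on $\mathbb T\times[0,V)$. Uniformly over all adaptive strategies and all $N$ and $\delta$,*

$$\Pr\big(\tau\le N,\ |\hat w-w_\tau|_c\le\delta\big)\le2\delta+\frac N{N^*}+o(1). \tag{2}$$

*(b) If (C3) holds and $N\le(1-a)N^*$ for a fixed $a>0$, the same probability is at most $2\delta+o(1)$.*

*(c) If (C1) and (C2) hold, there is a strategy of length $(1+o(1))N^*$ with resolution $32/M$ and vanishing error probability.*

The term $2\delta$ is the success probability of a blind guess.

**Corollary 1.** *Assume (1). Every strategy with $\delta,\varepsilon\to0$ has length at least $(1-o(1))N^*$ and expected time at least $(\frac12-o(1))N^*$. Under (C1) and (C2), the minimal length is $(1+o(1))N^*$ whenever $32/M\le\delta=o(1)$. If (C3) holds too, so is the minimal expected time.*

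*Proof.* By (2), $\Pr(\tau>N)\ge1-N/N^*-o(1)$. This bounds the length, and summing over $N\le N^*$ bounds the expected time. The remaining claims follow from (b) and (c). ∎

**Remark 1.** Under (C1), Theorem 1 reaches resolution $1/\ln M$ in $(1+o(1))N^*$ queries. At this resolution, adaptivity gives no first-order reduction in length.

### A. Proof of Converse

We prove (a) for a wider class of measurements, which will be needed in Section V.

A *measurement* is a channel $W(\cdot|x)$, $x\in\mathbb T$, that depends on $x$ only through its sensor. Define

$$\bar W=\int W(\cdot|x)\,dx,\qquad \ell(x,y)=\frac{dW(\cdot|x)}{d\bar W}(y),\qquad D(x)=D\big(W(\cdot|x)\,\|\,\bar W\big),$$

so that $\int\ell(x,y)\,dx=1$. Call the measurement *$(C,\Lambda)$-bounded* if, for all outputs $y$,

$$\int D(x)\,dx\le C,\qquad \sup_x\ell(x,y)\le\Lambda,\qquad\|\ell(\cdot,y)-1\|^2\le\Lambda C. \tag{3}$$

By Lemma 1, every query is $(C^*,\Lambda)$-bounded once $\Lambda$ exceeds a constant. It therefore suffices to prove the following.

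**Proposition 1.** *Let $C$ satisfy (1) in place of $C^*$, and let $1\le\Lambda=M^{o(1)}$. Then (2) holds, with $N^*=\ln(V/C)/C$, for all adaptive strategies that use $(C,\Lambda)$-bounded measurements.*

We may assume that $\delta\le\frac12$ and $1\le N\le N^*$, so that $N$ is polynomially bounded in $M$. If the strategy stops early, let it make arbitrary allowed measurements until time $N$.

**Step 1: almost orthogonality.** Fix $x\in\mathbb T$. A target that is now at $x$ was at $x-dv$ exactly $d$ steps ago. Let $\Pi_d$ be the orthogonal projection of $L^2(\mathbb T)$ onto the functions $v\mapsto h(x-dv)$, where $h$ has mean zero and is constant on sensors.

Let $\Delta$ be the largest number of divisors of a positive integer up to $MN^2$, and set

$$K=4\Delta(1+\log_2N)^2 .$$

An integer $n$ has $n^{o(1)}$ divisors [13], so $K=M^{o(1)}$.

**Lemma 4.** *For every $f\in L^2(\mathbb T)$ and all measurable sets $A_1\subseteq\dots\subseteq A_N$,*

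$$\sum_{d=1}^N\|\Pi_d(f\mathbb 1_{A_d})\|^2\le K\|f\|^2 .$$

The proof joins a divisor count, familiar from the theory of dilated functions [11], with the dyadic splitting of Rademacher and Menshov.

*Proof.* Let $h$ be constant on sensors. Its Fourier coefficients satisfy $|\hat h(k)|\le|z_{k\bmod M}|\,M/(\pi|k|)$ for $k\neq0$. Here $z$ is the discrete Fourier transform of its $M$ values, normalized so that $\sum_i|z_i|^2=\|h\|^2$. Hence

$$\sum_{|k|>MN}|\hat h(k)|^2\le\frac2{\pi^2}\|h\|^2\sum_{i\ge N}i^{-2}\le\frac{\|h\|^2}N .$$

Now take such functions $h_1,\dots,h_N$ of mean zero, and consider $H(v)=\sum_dh_d(x-dv)$. Split each $h_d$ at frequency $MN$. By the triangle and Cauchy–Schwarz inequalities, the high parts contribute at most $(\sum_d\|h_d\|^2)^{1/2}$ to $\|H\|$.

After dilation, the low part of $h_d$ has only nonzero frequencies that are multiples of $d$ and have size at most $MN^2$. Each frequency thus receives at most $\Delta$ terms. By Cauchy–Schwarz, the low parts contribute at most $(\Delta\sum_d\|h_d\|^2)^{1/2}$. Therefore $\|H\|^2\le4\Delta\sum_d\|h_d\|^2$.

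Apply this to $H=\sum_d\Pi_df$. Since $v\mapsto x-dv$ preserves measure and $\langle f,H\rangle=\sum_d\|\Pi_df\|^2$, we get

$$\sum_d\|\Pi_df\|^2\le4\Delta\|f\|^2. \tag{4}$$

Put $A_0=\emptyset$. For a dyadic integer interval $E=(s,t]\subseteq(0,N]$, let $f_E=f\mathbb 1_{A_t\setminus A_s}$. Each $(0,d]$ is a disjoint union of at most $1+\log_2N$ such intervals. Hence

$$\|\Pi_d(f\mathbb 1_{A_d})\|^2\le(1+\log_2N)\sum_E\|\Pi_df_E\|^2 .$$

Sum over $d$ and apply (4) to each $f_E$. The functions $f_E$ of one scale have disjoint supports, so $\sum_E\|f_E\|^2\le(1+\log_2N)\|f\|^2$. ∎

**Step 2: a stopped likelihood ratio.** Truncating a likelihood ratio is a standard device in detection lower bounds; see, e.g., [9]. We use a version that preserves the martingale property.

Let $\mathcal F_n$ be generated by the agent's randomness and $Y^n$. Let $W_n,\bar W_n,\ell_n,D_n$ refer to the $n$th measurement, which is $\mathcal F_{n-1}$-measurable. Write $P$ for the true joint law of $\theta$ and the observations. Write $Q$ for the law obtained by running the same strategy with each $Y_n$ drawn from $\bar W_n$. On $\mathbb T^2$, define

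$$L_n(\theta)=\frac{\mathbb 1(v<V)}V\prod_{i\le n}\ell_i(w_i,Y_i).$$

Up to time $n$, the law $P$ has density $L_n$ with respect to $d\theta\times Q$. For each $\theta$, the sequence $L_n(\theta)$ is a $Q$-martingale. Set

$$\gamma=\frac1{\ln M},\qquad\eta=\frac{\gamma^6}{18},\qquad B=\frac{\eta}{K\Lambda^3C}.$$

By (1),

$$\ln(VB)=(1-o(1))\ln(V/C), \tag{5}$$

so $L_0<B$ for large $M$. Let $T=T(\theta)$ be the first $n$ with $L_n(\theta)>B$, or $\infty$ if there is none. Put

$$F_n=L_{n\wedge T}\le\Lambda B,\qquad G_n=L_n\mathbb 1(T>n)\le B.$$

Then $F_n(\theta)$ is a $Q$-martingale, with increments $G_{n-1}(\ell_n(w_n,Y_n)-1)$. Finally, let

$$\rho_m(x)=\int_{\mathbb T}G_{m-1}(x-mv,v)\,dv .$$

This is the unnormalized predictive density of $w_m$ on the event $T\ge m$.

**Step 3: the next position is unpredictable.**

**Lemma 5.** *There is a negligible $\zeta$ such that $\mathbb E_Q(\rho_m(x)-1-\gamma)^+\le\zeta$ for all $m\le N$ and all $x$.*

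*Proof.* Fix $m$ and $x$. Regard $F_n$, $G_n$ and $T$ as functions of $v$, through $\theta=(x-mv,v)$. For $0\le n\le m-1$, let $Z_n=\int F_n\,dv$. This is a nonnegative $Q$-martingale with $Z_0=1$, and $\rho_m(x)\le Z_{m-1}$.

The increment $Z_n-Z_{n-1}$ is the inner product of $G_{n-1}$ with the function

$$v\mapsto\ell_n(x-(m-n)v,\,Y_n)-1 .$$

This function lies in the range of $\Pi_{m-n}$. By (3),

$$(Z_n-Z_{n-1})^2\le\Lambda C\,\|\Pi_{m-n}G_{n-1}\|^2. \tag{6}$$

Since $\|G_{n-1}\|^2\le BZ_{n-1}$, it follows that

$$(Z_n-Z_{n-1})^2\le\eta Z_{n-1}. \tag{7}$$

We next bound all the remaining increments together. The event $T\ge n$ belongs to $\mathcal F_{n-1}$, so

$$G_{n-1}=\mathbb E_Q\big[F_{m-1}\mathbb 1(T\ge n)\mid\mathcal F_{n-1}\big].$$

The projections are deterministic. By Jensen's inequality, we may therefore replace $G_{n-1}$ in (6) by $F_{m-1}\mathbb 1(T\ge n)$ under conditional expectation. The sets $A_d=\{v:T\ge m-d\}$ increase with $d$. Lemma 4 then gives, for $t\le m-1$,

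$$
\begin{aligned}
\mathbb E_Q[(Z_{m-1}-Z_t)^2\mid\mathcal F_t]
&\le\Lambda C\,\mathbb E_Q\Big[\sum_{d=1}^{m-1-t}\|\Pi_d(F_{m-1}\mathbb 1_{A_d})\|^2\,\Big|\,\mathcal F_t\Big]\\
&\le\Lambda CK\,\mathbb E_Q\big[\|F_{m-1}\|^2\mid\mathcal F_t\big]\\
&\le\Lambda^2CKB\,Z_t\ \le\ \eta Z_t .
\end{aligned}\tag{8}
$$

We now iterate, as in the John–Nirenberg inequality for martingales [12]. Let $\sigma_0=0$. For $i\ge1$, let $\sigma_i$ be the first $n\le m-1$ with $Z_n>1+i\gamma^3$, or $\infty$ if there is none.

Suppose $i\le\gamma^{-2}$ and $\sigma_i<\infty$. Since $\sqrt{2\eta}=\gamma^3/3$, (7) gives $Z_{\sigma_i}\le1+i\gamma^3+\gamma^3/3\le2$. To reach the next level, the martingale must rise by at least $2\gamma^3/3$. By (8) and the Kolmogorov–Doob maximal inequality, this has conditional probability at most

$$\frac{2\eta}{(2\gamma^3/3)^2}=\frac14 .$$

Hence $Q(Z_{m-1}>1+\gamma)\le4^{-\lfloor\ln^2M\rfloor}$. As $\rho_m\le B\le M^{1/\kappa}$, we may take $\zeta=M^{1/\kappa}4^{-\lfloor\ln^2M\rfloor}$. ∎

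**Step 4: information arrives at the non-adaptive rate.** The change of variables $\theta\mapsto(w_m,v)$ preserves measure. So for every $\mathcal F_{m-1}$-measurable function $g:\mathbb T\to[0,\Lambda]$, Lemma 5 gives

$$\mathbb E_P[\mathbb 1(T\ge m)g(w_m)]=\mathbb E_Q\int\rho_mg\,dx\le(1+\gamma)\,\mathbb E_Q\int g\,dx+\Lambda\zeta. \tag{9}$$

Consider

$$J=\ln(VF_N)=\sum_{m\le N\wedge T}\ln\ell_m(w_m,Y_m).$$

Given $\theta$ and $\mathcal F_{m-1}$, the variable $\ln\ell_m(w_m,Y_m)$ has mean $D_m(w_m)\in[0,\ln\Lambda]$. By (9) and (3),

$$\mathbb E_PJ\le(1+\gamma)NC+o(1). \tag{10}$$

The variable $J$ is determined at time $N\wedge T$, when $P$ has density $F_N$. Since $s\ln(1/s)\le1$, its negative part satisfies

$$\mathbb E_PJ^-=\mathbb E_Q\int_{v<V}F_N\,(\ln(VF_N))^-\,d\theta\le1 .$$

On the event $T\le N$ we have $J>\ln(VB)$. Therefore, by (5),

$$P(T\le N)\le\frac{(1+\gamma)NC+1+o(1)}{\ln(VB)}=\frac N{N^*}+o(1). \tag{11}$$

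It remains to consider success on the event $T>N$. For $m\le N$, Lemma 5 and (3) give

$$
\begin{aligned}
P(\tau=m,\,T\ge m,\,|\hat w-w_m|_c\le\delta)
&=\mathbb E_Q\Big[\mathbb 1(\tau=m)\int_{|x-\hat w|_c\le\delta}\rho_m(x)\ell_m(x,Y_m)\,dx\Big]\\
&\le(1+\gamma)\big(2\delta+\sqrt{\Lambda C}\big)Q(\tau=m)+\Lambda\zeta .
\end{aligned}
$$

Sum over $m$, and note that $\Lambda C\to0$. This yields

$$P(\tau\le N,\ |\hat w-w_\tau|_c\le\delta)\le2\delta+P(T\le N)+o(1). \tag{12}$$

Together with (11), this proves Proposition 1 and Theorem 2(a).

**Step 5: the sharp threshold.** Return to queries, with $C=C^*$, and assume (C3). Call time $m$ *wide* if $|S_m|>q_0$, and *narrow* otherwise. Take $\Lambda=c/q_0$ with $c$ large. By Lemma 1, $D_m\le\Lambda C$ everywhere at wide times.

Let $g_m=D_m-\int D_m$ at wide times, and $g_m=0$ at narrow times. With all sums over $m\le N\wedge T$,

$$J\le NC+\underbrace{\sum\big(\ln\ell_m(w_m,Y_m)-D_m(w_m)\big)}_{J_1}+\underbrace{\sum_{m\text{ narrow}}D_m(w_m)}_{J_2}+\underbrace{\sum g_m(w_m)}_{J_3}.$$

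We show that each $J_i$ is $o(\ln M)$ in probability.

The term $J_1$ is a $P$-martingale sum. For $0\le s\le\Lambda$,

$$s\ln^2s\le(2+\ln\Lambda)(s\ln s-s+1).$$

With $y=\ln s$, this follows from $e^{-y}-1+y\ge y^2/(2+y^+)$. The conditional variance of the $m$th term is therefore at most $(2+\ln\Lambda)D_m(w_m)$. By (10), $\mathbb E_PJ_1^2\le(2+\ln\Lambda)\mathbb E_PJ=o(\ln^2M)$.

The term $J_2$ is nonnegative. By (9) and (C3), its mean is $o(NC)+o(1)=o(\ln M)$.

For $J_3$, fix the observations. If $m\ne n$, the pair $(w_m,w_n)$ is uniform under Lebesgue measure on $\mathbb T^2$. The functions $\theta\mapsto g_m(w_m)$ are thus orthogonal. The dyadic splitting used in Lemma 4 gives the Rademacher–Menshov bound

$$\int\max_{n\le N}\Big(\sum_{m\le n}g_m(w_m)\Big)^2d\theta\le(1+\log_2N)^2N\Lambda^2C^2 .$$

Since $F_N\le\Lambda B$, we obtain $\mathbb E_PJ_3^2=\mathbb E_Q\int F_NJ_3^2\,d\theta\le\eta NC=o(1)$.

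Consequently $J\le(1-a)\ln(V/C)+o(\ln M)$ with probability $1-o(1)$. By (5), $P(T\le N)\to0$, and (12) proves Theorem 2(b). ∎

### B. Proof of Achievability

The agent acquires the target using Theorem 1, and then repeatedly halves the uncertainty.

**Lemma 6.** *Let $32/M\le r\le\frac1{16}$, and let $n$ be even. Suppose the current position is known to within $r$ and the velocity to within $r/n$. After $n$ further queries, the new position can be estimated to within $r/2$ and the velocity to within $r/(4n)$, except with probability $4e^{-cn\,u[8r]^2}$.*

*Proof.* Measure positions relative to the extrapolated estimate. After $i\le n$ steps the target is at an offset $e_i\in[-2r,2r]$, which is an affine function of $i$.

Draw $U_i$ independently and uniformly from $[-2r,2r]$, and probe the sensors that meet $[U_i,2r]$. Their total size is at most $4r+2/M\le8r$. We have $X_i=1$ if $U_i\le e_i$, and $X_i=0$ if $U_i>e_i+1/M$. With $p_i=p[|S_i|]$, define

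$$\hat e_i=4r\,\frac{Y_i-p_i}{1-2p_i}-2r .$$

These variables are independent and bounded by $6r/u[8r]$ in absolute value. Their bias satisfies $|\mathbb E\hat e_i-e_i|\le1/M\le r/32$.

Average them over each half of the block. By Hoeffding's inequality, except with the stated probability, each average is within $r/16$ of the offset at the midpoint of its half. The two midpoints are $n/2$ apart. The line through the two estimates thus has slope error at most $r/(4n)$, and error at most $r/8$ at time $n$. ∎

First apply Theorem 1(b) with $\delta=1/\ln M$. This takes $(1+o(1))N^*$ queries. Then apply Lemma 6 with

$$r_j=2^{-j-3},\qquad n_j=2\big\lceil\lambda j/u[2^{-j}]^2\big\rceil,\qquad j=1,2,\dots,$$

for as long as $r_j\ge32/M$. This allocation follows the one used for stationary targets in [7].

By (C2), we can let $\lambda\to\infty$ so slowly that $\sum_jn_j=o(N^*)$. In particular $n_1=o(N^*)$, so the first phase supplies the accuracy required at stage 1. Since $n_{j+1}\le2n_j$, we have $r_j/(4n_j)\le r_{j+1}/n_{j+1}$, so each stage supplies the accuracy required by the next.

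The stages fail with total probability at most $\sum_j4e^{-c\lambda j}\to0$. The last stage has $r_j<64/M$, so both final errors are below $32/M$. This proves Theorem 2(c). ∎

**Remark 2.** With a known velocity, the first phase can be much shorter. Divide the circle into 16 equal arcs that move with the target, and probe the sensors meeting each arc $n_1$ times. Choose the arc with the largest average of $(Y_i-p_i)/(1-2p_i)$. The correct arc always gives $X_i=1$, and an arc farther than $1/M$ from the target always gives $X_i=0$. By Hoeffding's inequality, the center of the chosen arc is within $\frac1{16}$ of the target, except with probability $32e^{-c\lambda}$. For a fixed $\varepsilon$, a constant $\lambda$ suffices, and the entire search has length $O(\sum_jj/u[2^{-j}]^2)$.

## V. Gaussian Sensors

### A. Binary Answers

Suppose the target contributes a signal $\mu$, and the sum of $k$ readings carries Gaussian noise of variance $k^\beta$. Independent sensors correspond to $\beta=1$. Comparing the sum with $\mu/2$ gives

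$$p[q]=\Phi\Big(-\frac{\mu}{2(qM)^{\beta/2}}\Big). \tag{13}$$

**Theorem 3.** *Fix $\mu>0$, $0<\beta\le1$ and $\kappa'>0$. Let the noise be (13), let $V\ge M^{-\beta+\kappa'}$, and let $32/M\le\delta=o(1)$. Then $C^*=\Theta(M^{-\beta})$, and the minimal length is $(1+o(1))N^*$. For $\beta<1$, this is also the minimal expected time. For $\beta=1$, the minimal length equals*

$$(\pi+o(1))\,\frac{M\ln(VM)}{\mu^2}.$$

*Proof.* Take $p_0=\Phi(-\mu/2)$. We have $u[q]^2=\Theta((qM)^{-\beta})$. By Lemma 1,

$$I(q,p[q])=\Theta(q^{1-\beta}M^{-\beta}).$$

Thus $C^*=\Theta(M^{-\beta})$ and (1) holds. The sum in (C2) is $O(M^\beta)=o(N^*)$. For $\beta<1$, (C3) holds with $q_0=1/\ln M$, and hence so does (C1).

For $\beta=1$, put $z=\mu/(2\sqrt{qM})$ and $u=2\Phi(z)-1$. Pólya's inequality [14] states that $u^2\le1-e^{-2z^2/\pi}$. Hence

$$I(q,p[q])\le qD(W_1\|W_0)=2qu\operatorname{artanh}u\le-2q\ln(1-u^2)\le\frac{\mu^2}{\pi M},$$

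where the middle inequality follows by comparing power series.

When $q\sim1/\ln M$, we have $z\to0$ and $u^2\sim2z^2/\pi$. Lemma 1 then gives $I(q,p[q])\ge(1-o(1))\mu^2/(\pi M)$. So $C^*\sim\mu^2/(\pi M)$, and (C1) holds. Corollary 1 completes the proof. ∎

Take $\beta=1$, $V=1$ and $\delta=(\ln M)/M$. Theorems 1 and 3 and Remark 2 give the following minimal lengths, in units of $\pi M/\mu^2$ and up to factors $1+o(1)$.

| | Non-adaptive | Adaptive |
|---|---|---|
| Known velocity | at least $\ln M$ | $O(1)$ for each fixed $\varepsilon$ |
| Unknown velocity | between $2\ln M$ and $3\ln M$ | $\ln M$ |

### B. Linear Measurements

The logarithm persists when the agent can weight the sensors and see the sum itself. Suppose the agent chooses $\phi_n\in\mathbb R^M$ with $\|\phi_n\|_2\le1$, and observes

$$Y_n=\mu\,\phi_n(i_n)+\xi_n ,$$

where $i_n$ is the sensor covering $w_n$ and the $\xi_n$ are independent standard normals. This is the model of [6]–[8] with a moving one-sparse signal. It includes the unquantized sums of [4].

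**Theorem 4.** *Fix $\mu,\kappa'>0$. Let $V\ge M^{-1+\kappa'}$ and $32/M\le\delta=o(1)$. With adaptive linear measurements, the minimal length is*

$$(2+o(1))\,\frac{M\ln(VM)}{\mu^2}.$$

*The minimal expected time is at least half of this.*

*Proof.* For the converse, let $h(x)$ be the mean of the observation when the target is at $x$. Then $|h|\le\mu$ and $\|h\|^2\le\mu^2/M$.

Replace each output law by its conditioning on $|Y|\le(\ln M)^{2/3}$. This is a negligible change in total variation. Over polynomially many steps, it changes the probability in (2) by $o(1)$.

On the retained interval, the new density relative to $\mathcal N(0,1)$ is

$$f(x,y)=(1+\epsilon_x)\,e^{h(x)y-h(x)^2/2},$$

with $\epsilon_x$ uniformly negligible. Both $f$ and $1/f$ are at most $M^{o(1)}$, and $|f-1|\le M^{o(1)}|h(x)|$ up to a negligible term. Since $\ell=f/\int f\,dx$, it follows that

$$\ell\le M^{o(1)},\qquad\|\ell(\cdot,y)-1\|^2\le M^{-1+o(1)} .$$

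Also, $\int D(x)\,dx$ is at most the average relative entropy to $\mathcal N(0,1)$, which is $\|h\|^2/2$ up to a negligible term. So (3) holds with $C\sim\mu^2/(2M)$ and $\Lambda=M^{o(1)}$. Proposition 1 gives both lower bounds, as in Corollary 1.

For achievability, probe a set of $k$ sensors with equal weights $k^{-1/2}$. Use Lemma 3 with $q\sim1/\ln M$ and $r\sim1/\ln^2M$, and quantize the output into a fixed finite collection of intervals. The signal amplitude $s=\mu/\sqrt{qM}$ tends to zero. For each interval $y$,

$$W_1(y)=W_0(y)\big(1+s\,\mathbb E[\xi\mid\xi\in y]+O(s^2)\big).$$

Therefore $I\sim\nu\mu^2/(2M)$, where $\nu=\sum_yW_0(y)\,\mathbb E[\xi\mid\xi\in y]^2$. Refining the quantizer brings $\nu$ arbitrarily close to 1.

For the zooming phase, compare the output with $\mu/(2\sqrt k)$. This reproduces (13) with $\beta=1$, so that phase takes $o(M\ln M)$ measurements. ∎

## VI. Conclusions and Further Research

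We studied adaptive search for a target of unknown velocity in the regime (1), where each query carries little information. Under (C1) and (C2), the minimal length is $(1+o(1))\ln(V/C^*)/C^*$. Almost all of it is spent on acquisition, during which adaptivity gives no first-order gain. For independent Gaussian sensors and unrestricted velocity, this restores the factor $\ln M$ that adaptivity removes in the stationary problem.

Two constants remain undetermined for independent Gaussian sensors. The minimal expected time lies between one half of the minimal length and the whole of it. The non-adaptive constant in the table lies between 2 and 3.

The converse uses the sensor grid through the divisor bound. It would be interesting to know whether it holds for arbitrary measurable query sets. Other open cases are noise functions for which only narrow queries are efficient, and targets with unknown acceleration.
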